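\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator*{\smin}{smin}
\DeclareMathOperator*{\smax}{smax}

\begin{document}

\title{On the Deterministic Query Complexity of Weakly Submodular\\ Maximization under a Matroid Constraint}
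\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized algorithms obtain a constant approximation in polynomial time for maximizing a non-negative monotone $\gamma$-weakly submodular function under a matroid constraint. We ask how many value queries a deterministic algorithm needs. For simplified partition matroids over $n$ elements, every fixed $\gamma \in (0,1)$ and every fixed approximation ratio $\alpha \in (0, 1 - 1/e)$, we show that the answer is $\exp(n^{\Theta(1-\gamma)})$, where the hidden constants depend only on $\alpha$. Moreover, for these matroids and every fixed $\gamma \in (0,1)$, some constant ratio can be obtained with $\exp(n^{\delta})$ queries for every $\delta > 0$, while no constant ratio can be obtained with $\exp(n^{o(1)})$ queries. For an arbitrary matroid that is known to the algorithm and a fixed $\gamma > 0$, we give a deterministic $n^{-o(1)}$-approximation using quasi-polynomially many value queries.

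\medskip
\noindent \textbf{keywords:} submodularity ratio, matroid constraint, derandomization, query complexity
\end{abstract}

\section{Introduction}

Maximizing a monotone submodular function subject to a matroid constraint is a central problem of combinatorial optimization. The greedy algorithm obtains $1/2$-approximation for it~\cite{fnw}, and the optimal ratio of $1 - 1/e$ was first reached by the randomized Continuous Greedy algorithm~\cite{ccpv}. Algorithms of this kind are difficult to derandomize. The objective is available only through a value oracle, so the expectations required by the method of conditional expectations cannot be computed. This led Buchbinder and Feldman~\cite{bf16} to ask whether randomization is inherently necessary in submodular maximization. For the above problem it essentially is not, as a deterministic $(1 - 1/e - \eps)$-approximation is now known~\cite{bf24}.

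Many objectives arising in applications are only close to being submodular. Das and Kempe~\cite{dk} measured this closeness by the \emph{submodularity ratio}, and a function whose ratio is at least $\gamma$ is called \emph{$\gamma$-weakly submodular} (see~\eqref{eq:ws}). Under a cardinality constraint, randomization does not help for such functions either. The greedy algorithm obtains a ratio of $1 - e^{-\gamma}$~\cite{dk}, and no efficient algorithm does better~\cite{hfwk}.

Under a matroid constraint, the known guarantees for the two kinds of algorithms are far apart. Chen, Feldman and Karbasi~\cite{cfk} obtained a ratio of $(1 + 1/\gamma)^{-2}$ with a randomized greedy algorithm, and Fu et al.~\cite{fu} gave a better randomized algorithm, whose ratio approaches $1 - 1/e$ as $\gamma$ approaches $1$. In contrast, Feldman and Ward~\cite{fw} showed that the standard greedy algorithm has no constant ratio for any $\gamma < 1$, even over a simplified partition matroid. For a fixed $\gamma \in (0,1)$ and matroids of rank $k$, its ratio is $\Theta(k^{-1/2})$~\cite{gg,zhang}. This is the best deterministic guarantee that we know of in the literature for the full class of $\gamma$-weakly submodular functions. Stronger results are available under additional assumptions, such as bounded generalized curvature~\cite{gg} or a bounded upper submodularity ratio~\cite{tw}.

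The example of Feldman and Ward raises the question of what it takes to get a constant ratio deterministically. In this paper, we answer this question for simplified partition matroids. Our main result is the following algorithm. Here and below, all objective functions are non-negative and monotone, $n$ is the size of the ground set, and algorithms know $\gamma$ and may query any set, feasible or not.

\begin{theorem} \label{thm:partition}
For every $\gamma \in (0,1]$, $\eps \in (0,1)$ and positive integer $t$, there is a deterministic algorithm for maximizing a $\gamma$-weakly submodular function over a simplified partition matroid of rank $k$ whose approximation ratio is $(1 - \eps)(1 - e^{-\gamma^{t+1}})$. It uses $\exp(k^{1/t} \cdot \poly(t, \eps^{-1}, \log(n/\gamma)))$ value queries and arithmetic operations.
\end{theorem}

Thus, for every fixed $\gamma$ and $\delta > 0$, a constant ratio can be obtained with $\exp(n^{\delta})$ queries. Our second result shows that this cannot be improved to $\exp(n^{o(1)})$.

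\begin{theorem} \label{thm:hardness}
Let $\gamma \in (0,1)$, and let $Q \geq n \geq 16$ be integers. There is a simplified partition matroid over $n$ elements, with parts of size at most $2$, such that every deterministic algorithm for maximizing a $\gamma$-weakly submodular function over it using at most $Q$ value queries has an approximation ratio of at most
\[
	42 \cdot \sqrt{\frac{\ln \ln Q}{(1 - \gamma) \ln n}} \enspace.
\]
\end{theorem}

The two theorems also match in their dependence on $\gamma$, up to constant factors in the exponent of $n$.

\begin{corollary} \label{cor:tight}
For every $\alpha \in (0, 1 - 1/e)$, there are constants $c_\alpha, C_\alpha > 0$ such that the following holds for every $\gamma \in (0,1)$ and every large enough $n$. The number of value queries needed for a deterministic $\alpha$-approximation for $\gamma$-weakly submodular functions over simplified partition matroids is between $\exp(n^{c_\alpha(1 - \gamma)})$ and $\exp(n^{C_\alpha(1 - \gamma)})$.
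\end{corollary}
\begin{proof}
Theorem~\ref{thm:hardness} gives the lower bound with $c_\alpha = (\alpha/43)^2$. For the upper bound, pick $\eps, a \in (0,1)$ with $(1 - \eps)(1 - e^{a - 1}) \geq \alpha$, and let $C_\alpha = 5/a$ and $t = \lfloor \frac{a}{2(1 - \gamma)} \rfloor$. If $t = 0$, then $C_\alpha(1 - \gamma) > 1$, and exhaustive search suffices. Otherwise, $\gamma^{t+1} \geq 1 - 2t(1 - \gamma) \geq 1 - a$ and $1/t \leq 4(1 - \gamma)/a$, so Theorem~\ref{thm:partition} applies.
\end{proof}

Our last result extends the algorithm to all matroids, at the cost of a subpolynomial factor in the ratio. In this result the matroid is known to the algorithm, and we bound only the number of value queries.

\begin{theorem} \label{thm:general}
For every $\gamma \in (0,1]$ and positive integer $t$, there is a deterministic algorithm for maximizing a $\gamma$-weakly submodular function over an arbitrary known matroid whose approximation ratio is $\gamma^{2t+1} \cdot e^{-O(\sqrt{\log n \log\log n})}$. It uses $\exp(n^{1/t} \cdot \poly(t, \log n))$ value queries.
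\end{theorem}

For a fixed $\gamma$, the choice $t = \lceil \ln n / \ln\ln n \rceil$ gives a ratio of $n^{-O(1/\log\log n)}$ with quasi-polynomially many queries. Hence, deterministic algorithms with this many queries avoid the polynomial loss of the greedy algorithm, although by Theorem~\ref{thm:hardness} they must still lose a factor of nearly $\sqrt{\log n}$ when $\gamma < 1$. We do not know where in this range the truth lies. We also do not know whether a ratio of $n^{-o(1)}$ is possible with polynomially many queries, or whether the upper bound of Corollary~\ref{cor:tight} holds for all matroids.

Our algorithms maintain a union of independently sampled sets. We take this representation from the extended multilinear extension of Buchbinder and Feldman~\cite{bf25}, and we construct the initial union by a variant of Continuous Greedy. The new ingredient is a step that replaces the sampled sets with sets confined to smaller regions of the ground set. This step essentially preserves the expected value, and pays for that by raising the sampling probabilities by a factor of about $1/\gamma$. Theorem~\ref{thm:general} additionally relies on the theorem of Park and Pham~\cite{pp}. Theorem~\ref{thm:hardness} is proved using an adaptive adversary in the tradition of the resisting oracles of convex optimization~\cite{ny}, combined with log-sum-exp smoothing~\cite{nesterov}. An adaptive adversary was recently used also to prove an $\Omega(n^{4/3})$ query bound for deterministic $(1 - 1/e)$-approximation of submodular functions under a cardinality constraint~\cite{knap}.

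\section{Preliminaries}

\paragraph{Set Functions.}
Let $N$ be a ground set of size $n \geq 2$. For a function $f\colon 2^N \to \mathbb{R}$, we write $f(T \mid S) \triangleq f(S \cup T) - f(S)$ and $f(u \mid S) \triangleq f(\{u\} \mid S)$. The function is monotone if these quantities are never negative. A monotone function is $\gamma$-weakly submodular if
\begin{equation} \label{eq:ws}
	\gamma \cdot f(T \mid S) \leq \sum_{u \in T \setminus S} f(u \mid S) \qquad \forall\; S, T \subseteq N \enspace.
\end{equation}
A value query returns $f(S)$ for a set $S$ chosen by the algorithm.

\paragraph{Matroids.}
We use the standard notions of independent sets, bases, rank, span and flats. A \emph{simplified partition matroid} of rank $k$ is given by a partition of $N$ into $k$ non-empty parts, and its independent sets are the sets containing at most one element of each part. We assume that every singleton is independent, since the other elements can be deleted. Let $\OPT$ be the maximum value of an independent set, and let $F \triangleq f(N)$. Applying~\eqref{eq:ws} to $S = \varnothing$ and $T = N$ gives
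\begin{equation} \label{eq:F}
	F \leq \frac{n}{\gamma} \cdot \max_{u \in N} f(\{u\}) \leq \frac{n}{\gamma} \cdot \OPT \enspace.
\end{equation}

\paragraph{Tail Bounds.}
Besides the Chernoff and Hoeffding inequalities, we use the following bound. If $Y$ is a sum of independent indicators and $D \geq 6\,\bE[Y]$ is a positive integer, then
\begin{equation} \label{eq:tail}
	\Pr[Y \geq D] \leq (\bE[Y])^D / D! \leq (e/6)^D \leq 2^{-D} \enspace.
\end{equation}

\section{Algorithm for Simplified Partition Matroids} \label{sec:partition}

In this section, we prove Theorem~\ref{thm:partition}. Our algorithm uses the parameters
\[
	\beta \triangleq \lceil k^{1/t} \rceil, \quad
	\eta \triangleq \frac{\eps}{2t}, \quad
	\lambda \triangleq \frac{1}{(1 - \eta)\gamma}, \quad
	Z \triangleq \bigg\lceil \frac{12tn^4}{\eps\gamma^{t+2}} \bigg\rceil, \quad
	\mu \triangleq \frac{2 \ln Z}{\eta^2}, \quad
	\pi_j \triangleq \frac{\gamma\lambda^{j-t}}{Z} \quad (0 \leq j \leq t) \enspace.
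\]
Fix a rooted tree that has one leaf for every part of the matroid, such that all the leaves are at depth $t$ and every node has at most $\beta$ children. A node at depth $j$ has \emph{rate} $\pi_j$, which is at most $1/Z$. When the algorithm \emph{opens} a node of rate $\pi$, it gives this node $\lceil \mu/\pi \rceil$ empty \emph{bins}, each of which can store a subset of $N$. When it \emph{closes} the node, these bins are discarded.

The algorithm also maintains an independent set $S$. Let every bin be \emph{active}, independently, with probability equal to the rate of its node. We denote by $R$ the union of $S$ and the active bins, and we define the potential $\Phi \triangleq \bE[f(R)]$. Only about $\mu$ bins of a node are typically active. Thus, the potential can be estimated deterministically as long as few nodes are open.

\begin{observation} \label{obs:estimate}
If at most $t\beta + 1$ nodes are open, then each of the values $\Phi$ and $\bE[f(u \mid R)]$ can be estimated from below, up to an error of $F/Z^2$, using $Z^{O(t\beta\mu)}$ queries and operations.
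\end{observation}
\begin{proof}
Let $D = \lceil 6(t\beta + 1)(\mu + 1) \rceil$, and sum only over the outcomes with fewer than $D$ active bins. There are $Z^{O(1)}$ bins, so there are $Z^{O(D)}$ such outcomes. By~\eqref{eq:tail}, the other outcomes have a total probability of at most $2^{-D} \leq Z^{-2}$, and both $f(R)$ and $f(u \mid R)$ are always in $[0, F]$.
\end{proof}

Our algorithm appears as Algorithm~\ref{alg:main}. All its maximizations use the above estimates. This is possible because the open nodes of any given depth are always siblings, and thus at most $t\beta$ nodes are open.

\begin{algorithm}[ht]
\caption{\textsc{Bin Refinement}} \label{alg:main}
\DontPrintSemicolon
\SetKwProg{Proc}{procedure}{}{}
Let $S \gets \varnothing$, and open the children of the root.\;
\For{$Z$ rounds}{
	Let $B$ be a base maximizing $\sum_{u \in B} \bE[f(u \mid R)]$, and call \textsc{Distribute}$(B, \text{root})$.\;
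}
\lFor{every child $v$ of the root}{\textsc{Process}$(v)$.}
\Return $S$.\;
\BlankLine
\Proc{\textnormal{\textsc{Distribute}}$(B, v)$}{
	\For{every $u \in B$}{
		Let $v_u$ be the child of $v$ whose subtree contains the part of $u$.\;
		Add $u$ to the bin of $v_u$ for which the resulting value of $\Phi$ is largest.\;
	}
}
\Proc{\textnormal{\textsc{Process}}$(v)$}{
	\eIf{$v$ is a leaf}{
		Close $v$. Then, add to $S$ an element $u$ of the part of $v$ maximizing $\bE[f(u \mid R)]$.\;
	}{
		Open the children of $v$.\;
		\For{every non-empty bin of $v$}{
			Let $B$ be its content. Empty the bin, and call \textsc{Distribute}$(B, v)$.\;
		}
		Close $v$, and call \textsc{Process} on each child of $v$.\;
	}
}
\end{algorithm}

The analysis rests on the following lemma, whose proof we postpone to the end of this section.

\begin{lemma} \label{lem:distribute}
Suppose that every element $u$ of a set $B \subseteq N$ is assigned an open node $v_u$, and that all these nodes have the same rate $\pi \leq 1/Z$. Add the elements one at a time, each to the bin of $v_u$ maximizing the estimate of $\Phi$. Then $\Phi$ increases by at least
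\[
	(1 - \eta)\pi \cdot \sum_{u \in B} \bE[f(u \mid R)] - \frac{n(n+1)F}{Z^2} \enspace,
\]
where $R$ refers to the state before the first addition.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
The output $S$ contains one element of each part. When the algorithm terminates no node is open, so $\Phi = f(S)$. We follow $\Phi$ through the three kinds of steps that change it, writing $\delta \triangleq 2n^2F/Z^2$.

\paragraph{Initial rounds.}
Let $O$ be an optimal base. By~\eqref{eq:ws} and monotonicity, $\sum_{u \in O} \bE[f(u \mid R)] \geq \gamma(\OPT - \Phi)$. The corresponding sum for the chosen base $B$ is smaller by at most $nF/Z^2$. Since $(1 - \eta)\gamma\pi_1 = \pi_0$, Lemma~\ref{lem:distribute} shows that every round increases $\Phi$ by at least $\pi_0(\OPT - \Phi) - \delta$. Therefore, after the $Z$ rounds,
\begin{equation} \label{eq:initial}
	\Phi \geq (1 - e^{-Z\pi_0}) \cdot \OPT - Z\delta \enspace.
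\end{equation}

\paragraph{Moving the content of a bin.}
Consider a bin with content $B$ in a node of depth $j$, and let $R$ refer to the state just after this bin is emptied. The set $R$ is independent of whether the bin is active. Hence, emptying the bin decreased $\Phi$ by
\[
	\pi_j \cdot \bE[f(B \mid R)] \leq \frac{\pi_j}{\gamma} \cdot \sum_{u \in B} \bE[f(u \mid R)] = (1 - \eta)\pi_{j+1} \cdot \sum_{u \in B} \bE[f(u \mid R)] \enspace.
\]
By Lemma~\ref{lem:distribute}, the subsequent call to \textsc{Distribute} recovers this loss, up to an error of $\delta$.

\paragraph{Processing a leaf.}
Every round inserts one element of each part into a bin, and every inserted copy afterwards only moves down the tree. Thus, the bins of a leaf contain at most $Z$ copies in total. Let $W$ be the union of the active bins of the leaf, and let $R$ refer to the state just after the leaf is closed. The sets $W$ and $R$ are independent, and $\sum_u \Pr[u \in W] \leq Z\pi_t = \gamma$. Hence, closing the leaf decreased $\Phi$ by
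\[
	\bE[f(W \mid R)] \leq \frac{1}{\gamma} \cdot \sum_u \Pr[u \in W] \cdot \bE[f(u \mid R)] \leq \max_u \bE[f(u \mid R)] \enspace,
\]
where $u$ ranges over the part of the leaf. The element added to $S$ recovers this loss, up to an error of $F/Z^2$.

\medskip
At most $kZ$ non-empty bins are emptied at each depth, so there are at most $tkZ$ calls to \textsc{Distribute}, including those of the initial rounds. By~\eqref{eq:F}, the errors sum to at most $3tn^3F/Z \leq \frac{\eps}{4}\gamma^{t+1} \cdot \OPT$. Additionally, $Z\pi_0 = (1 - \eta)^t\gamma^{t+1} \geq (1 - \frac{\eps}{2})\gamma^{t+1}$. The function $1 - e^{-x}$ is concave and is at least $x/2$ on $[0,1]$, and thus
\[
	f(S) \geq \Big(1 - \frac{\eps}{2}\Big)(1 - e^{-\gamma^{t+1}}) \cdot \OPT - \frac{\eps}{4}\gamma^{t+1} \cdot \OPT \geq (1 - \eps)(1 - e^{-\gamma^{t+1}}) \cdot \OPT \enspace.
\]
Finally, the algorithm computes $Z^{O(1)}$ estimates. By Observation~\ref{obs:estimate}, its complexity is $\exp(O(k^{1/t} t^3 \eps^{-2} \ln^2 Z))$, where $\ln Z = O(t \log\frac{n}{\eps\gamma})$.
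\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:distribute}]
Fix $u \in B$, and let $R'$ refer to the state just before $u$ is added, with the same bins active as in $R$. Let $Y$ be the fraction of the bins of $v_u$ that are active. Adding $u$ to a bin increases $f(R')$ by $f(u \mid R')$ if this bin is active, and has no effect otherwise. Therefore, the increase in $\Phi$, averaged over the bins of $v_u$, is exactly $\bE[Y \cdot f(u \mid R')]$.

By the Chernoff bound, $Y < (1 - \eta)\pi$ with probability at most $e^{-\eta^2\mu/2} = 1/Z$. Moreover, $R' = R$ unless one of the at most $n - 1$ bins modified so far is active, which happens with probability at most $(n-1)/Z$. Since all marginal contributions are in $[0, F]$,
\[
	\bE[Y \cdot f(u \mid R')] \geq (1 - \eta)\pi \cdot \Big(\bE[f(u \mid R)] - \frac{nF}{Z}\Big) \geq (1 - \eta)\pi \cdot \bE[f(u \mid R)] - \frac{nF}{Z^2} \enspace.
\]
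The bin chosen using the estimates is worse than the best bin by at most $F/Z^2$. The lemma follows by summing over $u \in B$.
\end{proof}

\section{Algorithm for General Matroids} \label{sec:general}

In this section, we prove Theorem~\ref{thm:general}. We call a set \emph{$c$-good} if it can be partitioned into classes of size at most $c$ such that every subset with at most one element of each class is independent. Inside a good set, the matroid can be replaced with a simplified partition matroid. Our algorithm traverses one tree in order to move the potential into a good set, and then traverses a second tree in order to pick a solution. The next lemma shows that good sets are abundant.

\begin{lemma} \label{lem:good}
For every large enough $n$, there is a value $p = e^{-O(\sqrt{\log n \log\log n})}$ in $(0,1)$ such that the following holds for $c = \lceil 10\log_2 n \rceil$. Let $x$ be a convex combination of indicator vectors of bases of a matroid over $n$ elements. Then a set containing every element $u$ independently with probability $px_u$ is $c$-good with probability at least $1 - n^{-7}$.
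\end{lemma}

We first derive the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By~\eqref{eq:F}, the best singleton is a $(\gamma/n)$-approximation. We may therefore assume that $n$ is large, $\gamma^t \geq 1/n$ and $\OPT > 0$. In particular, $F \leq n^2 \cdot \OPT$. Let $\beta = \lceil n^{1/t} \rceil$, $\eta = 1/(4t)$ and $Z = tn^{12}$, and define $\lambda$ and $\mu$ from these values as in Section~\ref{sec:partition}. We use two trees of depth $t$ in which every node has at most $\beta$ children. The rates at depth $j$ of the second and first trees are, respectively,
\[
	\pi'_j \triangleq \frac{\gamma\lambda^{j-t}}{cZ} \qquad \text{and} \qquad \pi_j \triangleq \frac{p\pi'_0}{4} \cdot \lambda^{j-t} \enspace.
\]
The first tree has one leaf for every element. The leaves of the second tree are determined later, and its root is called the \emph{collector}. All the rates are between $Z^{-O(1)}$ and $1/Z$, so Observation~\ref{obs:estimate} and Lemma~\ref{lem:distribute} remain valid.

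\paragraph{First tree.}
We open the collector and run Algorithm~\ref{alg:main} on the first tree, with bases of the given matroid in the initial rounds and with a different treatment of the leaves. Let $x_u$ be the fraction of the initial rounds whose base contains $u$. Inequality~\eqref{eq:initial} and the analysis of moving the content of a bin apply without change. Here $Z\pi_0 = (1 - \eta)^{2t} p\gamma^{2t+1}/(4c) \geq p\gamma^{2t+1}/(8c)$.

When we reach the leaf of an element $u$, we close it and then either \emph{discard} or \emph{keep} $u$. Keeping $u$ means adding it $Z$ times to the collector, each time to the bin maximizing the estimate of $\Phi$. Let $\theta$ be the probability that the final set of kept elements is not $c$-good when every undecided element $u$ is kept independently with probability $px_u$. This probability can be computed without value queries. We take the option for which the estimate of $\Phi - F\theta$ is larger.

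To analyze this step, let $w = \bE[f(u \mid R)]$ just after the leaf is closed. At most $Zx_u$ bins of the leaf contained $u$, so closing it decreased $\Phi$ by at most $Zx_u\pi_t w$. While $u$ is being added to the collector, $R \cup \{u\}$ does not change, and thus $\bE[f(u \mid R)]$ equals $w$ minus the increase in $\Phi$ so far. By Lemma~\ref{lem:distribute}, keeping $u$ therefore increases $\Phi$ by at least
\[
	\big(1 - (1 - (1 - \eta)\pi'_0)^Z\big) \cdot w - Z\delta \geq \frac{Z\pi'_0}{4} \cdot w - Z\delta \enspace,
\]
where again $\delta = 2n^2F/Z^2$. If we kept $u$ with probability $px_u$, then $\theta$ would be unchanged in expectation, and the expected increase in $\Phi$ would be at least $Zx_u\pi_t w - Z\delta$. Hence, processing the leaf decreases $\Phi - F\theta$ by at most $Z\delta + F/Z^2$.

By Lemma~\ref{lem:good}, $\theta \leq n^{-7}$ before the first decision. The errors sum to $O(tnZ\delta) = O(n^{-7}) \cdot \OPT$. Thus, once the first tree has been traversed,
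\[
	\Phi - F\theta \geq \Big(\frac{p\gamma^{2t+1}}{16c} - O(n^{-5})\Big) \cdot \OPT \enspace.
\]
The right hand side is positive since $p\gamma^{2t+1}/c \geq n^{-3-o(1)}$. At this point $\theta \in \{0,1\}$ and $\Phi \leq F$. It follows that $\theta = 0$, i.e., the set of kept elements is $c$-good.

\paragraph{Second tree.}
We make the classes of the kept set the leaves of the second tree, and call the original procedure \textsc{Process} on the collector. The resulting set $S$ has one element of each class, so it is independent. Every leaf receives at most $cZ$ copies, and $cZ\pi'_t = \gamma$. Therefore, the analysis of Section~\ref{sec:partition} shows that $\Phi$ decreases by only $O(tnZ\delta)$, which yields $f(S) = \Omega(p\gamma^{2t+1}/c) \cdot \OPT$. The bound on the number of queries follows from Observation~\ref{obs:estimate}.
\end{proof}

It remains to prove Lemma~\ref{lem:good}. We say that a family $\cG$ of sets \emph{covers} a family $\cA$ if every member of $\cA$ contains a member of $\cG$. The \emph{$\xi$-weight} of $\cG$ is $\sum_{G \in \cG} \xi^{|G|}$. A \emph{$y$-sample} of a set includes each of its elements independently with probability $y$.

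\begin{theorem}[Park and Pham~\cite{pp}] \label{thm:pp}
There is an absolute constant $K_0 \geq 2$ with the following property. Let $\cA$ be an upward closed family of subsets of a set $X$ of size at most $n$, where $n \geq 2$. If a $y$-sample of $X$ belongs to $\cA$ with probability at most $1/2$, then $\cA$ is covered by a family whose $\frac{y}{K_0 \ln n}$-weight is at most $1/2$.
\end{theorem}

We use this theorem to show that the dependencies of a sparse matroid are captured by a graph of low degree, together with a light family of large sets. For a positive integer $c$, let $b \triangleq \lceil \log_2(6c) \rceil$ and $\xi \triangleq 1/(3cbK_0\ln n)$.

\begin{lemma} \label{lem:graph}
Let $\ell$ be a positive integer, and consider a matroid over a set $X$ of size at most $n$ in which $|A| \leq c \cdot \rank(A)$ for every $A \subseteq X$. There are a graph $\Gamma$ on $X$ of maximum degree at most $7c\xi^{-\ell}$, and a family $\cL$ of sets of size at least $\ell$ whose $\xi$-weight is at most $|X|$, such that every set containing no edge of $\Gamma$ and no member of $\cL$ is independent in the matroid.
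\end{lemma}
\begin{proof}
We use induction on $|X|$, the case $X = \varnothing$ being trivial. Let $Y$ be a $\frac{1}{3c}$-sample of $X$, and let $C \subseteq X$ maximize
\[
	\Psi(C) \triangleq |C| - 3c \cdot \bE[\rank(C \cup Y)] \enspace.
\]
Since $\Psi(X) \leq -2|X| < -|X| \leq \Psi(\varnothing)$, we have $C \neq X$.

For $u \in X \setminus C$, call a set $G \subseteq X \setminus (C \cup \{u\})$ a \emph{kernel} of $u$ if $\Pr[u \notin \spn(C \cup G \cup Y)] \leq \frac{1}{6c}$. For $H \subseteq X \setminus C$, let $U_H$ be the set of elements of $X \setminus C$ that have a kernel contained in $H$. Adding $H \cup U_H$ to $C$ increases the expected rank by at most $|H| + |U_H|/(6c)$. The choice of $C$ then gives $|U_H| \leq 3c|H| + |U_H|/2$, or equivalently,
\begin{equation} \label{eq:hall}
	|U_H| \leq 6c|H| \enspace.
\end{equation}
In particular, kernels are non-empty.

Let $\cA_u$ be the family of sets $A \subseteq X \setminus (C \cup \{u\})$ with $u \in \spn(C \cup A)$. We construct a cover $\cG_u$ of $\cA_u$ whose $\xi$-weight is at most $1$, and in which every member of size less than $\ell$ is a kernel of $u$. We start with the cover $\{\varnothing\}$. Suppose that the current cover has a member $G$ of size less than $\ell$ that is not a kernel, and consider the family of sets $A \subseteq X \setminus (C \cup G \cup \{u\})$ with $G \cup A \in \cA_u$. A $\frac{1}{3cb}$-sample belongs to this family with probability at most $1/2$. Otherwise, the union of $b$ independent such samples, which is stochastically dominated by $Y$, would belong to it with probability at least $1 - 2^{-b} \geq 1 - \frac{1}{6c}$, and $G$ would be a kernel. By Theorem~\ref{thm:pp}, this family has a cover $\cG'$ of $\xi$-weight at most $1/2$, whose members are necessarily non-empty. We replace $G$ with the sets $G \cup G'$ for $G' \in \cG'$. This keeps $\cA_u$ covered and does not increase the weight. The process terminates because sets are replaced only with strictly larger sets.

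Every family $\cG_u$ has at most $D = \lfloor \xi^{-\ell} \rfloor$ members of size less than $\ell$. Consider all the pairs $(u, G)$ in which $G$ is such a member of $\cG_u$. By~\eqref{eq:hall}, for every $H \subseteq X \setminus C$, at most $6cD|H|$ of these pairs have $G \subseteq H$. Hall's theorem therefore lets us choose an element $w(u,G) \in G$ for every pair, such that no element is chosen more than $6cD$ times. The edges $\{u, w(u,G)\}$ form a graph on $X \setminus C$ of maximum degree at most $7cD$.

Take the graph and the family given by the induction hypothesis for the restriction of the matroid to $C$. We obtain $\Gamma$ by adding the above edges, and $\cL$ by adding the members of size at least $\ell$ of all the families $\cG_u$. Suppose that a set $I$ contains no edge of $\Gamma$ and no member of $\cL$. Then $I \cap C$ is independent. Moreover, for every $u \in I \setminus C$, the set $I$ contains no member of $\cG_u$, and so $u \notin \spn(C \cup (I \setminus \{u\}))$. Thus, $I$ contains no circuit.
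\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\ell = \lceil \sqrt{9 \ln n / \ln(1/\xi)} \rceil$ and $p = \xi^{\ell+1}$. Since $\ln(1/\xi) = \Theta(\log\log n)$, the value $p$ has the promised form. We generate the random set by first including every element $u$ in a set $X$ with probability $x_u$, and then taking a $p$-sample $A$ of $X$.

There are at most $n^r$ flats of rank $r$, and each of them contains at most $r$ elements of $X$ in expectation. By~\eqref{eq:tail}, the restriction of the matroid to $X$ obeys the condition of Lemma~\ref{lem:graph}, except with probability at most $\sum_{r=1}^n n^r 2^{-cr} \leq n^{-8}$. Fix such a set $X$, and let $\Gamma$ and $\cL$ be given by that lemma.

The set $A$ contains a member of $\cL$ with probability at most $n(p/\xi)^\ell = n\xi^{\ell^2} \leq n^{-8}$. A graph with at most $n$ vertices and maximum degree at most $d \geq 1$ has at most $n(ed)^c$ connected vertex sets of size $c$. For $d = 7c\xi^{-\ell}$ and large $n$, we have $edp = 7ec\xi \leq 1/2$. Hence, the subgraph of $\Gamma$ induced by $A$ has a component of size at least $c$ with probability at most $n2^{-c} \leq n^{-8}$. When none of the three failures occurs, the components of this subgraph are classes showing that $A$ is $c$-good.
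\end{proof}

\section{Bad Instance} \label{sec:bad}

In this section, we prove Theorem~\ref{thm:hardness}. The notation of this section is independent of the last two. Let $n_0$ be the size of the ground set in the theorem, and let $L \triangleq \lfloor \ln n_0 / (18 \ln\ln Q) \rfloor$. We assume that $(1 - \gamma)L \geq 4$, since otherwise the bound in the theorem exceeds $1$. Define
\begin{gather*}
	m \triangleq \lfloor \sqrt{(1 - \gamma)L} \rfloor \geq 2, \qquad h \triangleq \Big\lfloor \frac{n_0}{m(m-1)} \Big\rfloor, \qquad n \triangleq m(m-1)h, \\
	q \triangleq n(Q+1), \qquad K \triangleq \frac{22m^4 \ln(q+1)}{(1 - \gamma)^2}, \qquad B \triangleq 2KL^2 \enspace.
\end{gather*}
Since $q + 1 \leq Q^3$ and $4 \leq L \leq \ln Q$, we have $B \leq 132L^4 \ln Q \leq (\ln Q)^9$. Hence,
\begin{equation} \label{eq:size}
	B^L \leq \sqrt{n_0} \leq h \enspace.
\end{equation}

The ground set is $N = \{(i,j,a) : i, j \in [m],\ i \neq j,\ a \in [h]\}$. It can be padded to size $n_0$ with singleton parts that the objective ignores. The \emph{mate} of $(i,j,a)$ is $(j,i,a)$, and the parts of the matroid are the pairs of mates. We write $\col(S)$ for the number of parts fully contained in $S$. Let $P_{ij} \triangleq \{(i,j,a) : a \in [h]\}$ and $P_i \triangleq \bigcup_{j \neq i} P_{ij}$. The objective has the form $f(S) = \sum_{i=1}^m f_i(S \cap P_i)$, and we think of $f_i$ as the utility of player $i$. A random base will be worth about $h/2$ to every player. In contrast, the set returned by the algorithm will be worth about $h/2$ to all the players together, apart from a small linear term.

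We define the objective in response to a \emph{walk}, which is a sequence $\varnothing = X^0, X^1, \dotsc, X^q$ of subsets of $N$ in which consecutive sets differ in at most one element. Let $X_i^t \triangleq X^t \cap P_i$. For now, fix a \emph{temperature} $\tau \in [1, n]$, and let $\Delta \triangleq \tau m \ln(q+1)$. We use the soft minimum and maximum
\[
	\smin_a z_a \triangleq -\tau \ln \sum_a e^{-z_a/\tau} \qquad \text{and} \qquad \smax_a z_a \triangleq \tau \ln \sum_a e^{z_a/\tau} \enspace,
\]
always with at most $(q+1)^m$ arguments. The \emph{weights} of such an operation are the terms of the sum, normalized to form a distribution. The following standard properties can be verified by direct calculation.

\begin{observation} \label{obs:soft}
We have $\min - \Delta \leq \smin \leq \min$ and $\max \leq \smax \leq \max + \Delta$. The weighted average of the arguments is at most $\smin + \Delta$ for a soft minimum, and at most $\smax$ for a soft maximum. A first derivative of either operation is the weighted average of the first derivatives of its arguments. A second derivative differs from the weighted average of their second derivatives by $\pm 1/\tau$ times a weighted covariance of their first derivatives.
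\end{observation}

We now define values $v_i^t$ by induction on $t$. A \emph{$t$-profile} is a vector $\sigma \in \{0, \dotsc, t\}^m$, and a \emph{profile} is a $q$-profile. It represents the set $X^\sigma \triangleq \bigcup_j X_j^{\sigma_j}$, and its \emph{excess} is
\[
	\ex(\sigma) \triangleq \sum_{j=1}^m v_j^{\sigma_j} - 2\col(X^\sigma) - \frac{h}{2} \enspace.
\]
Let $U_i(\sigma)$ be the set of elements of $P_i$ whose mate is in $X^\sigma$. For $S \subseteq P_i$, define
\begin{align*}
	c_{i,\sigma}(S) &\triangleq \frac{h}{2} + 2\col(X^\sigma \setminus P_i) + 2|S \cap U_i(\sigma)| - \sum_{j \neq i} v_j^{\sigma_j} \enspace, \\
	d_{i,\sigma,s}(S) &\triangleq v_i^s + 3\Delta + 2\gamma|(S \setminus X_i^s) \cap U_i(\sigma)| - 2|X_i^s \setminus S| \enspace, \\
	E_i^t(S) &\triangleq \smax_{0 \leq s \leq t}\ \smin_{t\text{-profiles } \sigma}\ \smax\{c_{i,\sigma}(S), d_{i,\sigma,s}(S)\} \enspace.
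\end{align*}
Let $\phi_i^t(S)$ be the soft minimum of the $m - 1$ values $|S \cap P_{ij}|$ and the $t$ values $E_i^0(S), \dotsc, E_i^{t-1}(S)$. Finally, let $v_i^t \triangleq \phi_i^t(X_i^t)$ and $\phi_i \triangleq \phi_i^{q+1}$. Notice that $v_i^t$ depends only on the walk up to time $t$, and that $v_i^0 = -\tau\ln(m-1) \in [-\Delta, 0]$.

The function $c_{i,\sigma}$ is a cap that is meant to keep the excess low. Indeed, writing $\sigma[i \gets s]$ for $\sigma$ with its $i$-th entry replaced by $s$,
\begin{equation} \label{eq:cap}
	v_i^s - c_{i,\sigma}(X_i^s) = \ex(\sigma[i \gets s]) \enspace.
\end{equation}
The functions $d_{i,\sigma,s}$ exempt the sets that were already visited from new caps. All the above functions are built from affine functions by soft operations, so we can view them as smooth functions on $[0,1]^{P_i}$.

\begin{observation} \label{obs:stable}
The first partial derivatives of $\phi_i^t$ are in $[0,2]$, and its second partial derivatives are at most $4/\tau$ in absolute value. Moreover, $v_i^s - 1/n \leq \phi_i^t(X_i^s) \leq v_i^s$ whenever $s \leq t$, and consequently $|v_i^t - v_i^{t-1}| \leq 3$.
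\end{observation}
\begin{proof}
The affine functions have coefficients in $[0,2]$, and each of the four layers of soft operations adds at most $1/\tau$ to the bound on the second derivatives. For $r \geq s$, we have $E_i^r(X_i^s) \geq v_i^s + 2\Delta$, because $d_{i,\sigma,s}(X_i^s) = v_i^s + 3\Delta$ for every $\sigma$. Hence, $0 \leq v_i^s - \phi_i^t(X_i^s) \leq \tau\ln(1 + (q+1)e^{-2\Delta/\tau}) \leq 1/n$.
\end{proof}

The function $\phi_i$ need not be weakly submodular. However, we will see that it can violate~\eqref{eq:ws} significantly only when $|T \setminus S|$ is in a limited range determined by $\tau$. We therefore average over temperatures whose ranges are disjoint. Run the above construction on the same walk with each temperature $\tau_\ell \triangleq 2LB^{\ell-1}$ for $\ell \in [L]$, and mark the resulting objects with the index $\ell$. By~\eqref{eq:size}, $\tau_\ell \leq K\tau_\ell = B^\ell/L \leq h/L$. Let $\psi_{i,\ell}(S) \triangleq v_{i,\ell}^t$ if $t$ is the first time with $X_i^t = S$, and let $\psi_{i,\ell}(S) \triangleq \phi_{i,\ell}(S)$ if there is no such time. The utilities are
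\begin{equation} \label{eq:utility}
	f_i(S) \triangleq \kappa|S| + \frac{1}{L} \sum_{\ell=1}^L \big(\psi_{i,\ell}(S) - v_{i,\ell}^0\big) \enspace, \qquad \text{where } \kappa \triangleq \frac{5}{(1 - \gamma)L} \enspace.
\end{equation}
Observation~\ref{obs:stable} shows that $0 \leq \psi_{i,\ell} - \phi_{i,\ell} \leq 1/n$.

The following three lemmas hold for every walk. We show that they imply the theorem, and prove them afterwards. For a given temperature, let $H \triangleq 21m^3\Delta/(1 - \gamma)^2$, and note that $H + m^3\Delta = K\tau$.

\begin{lemma} \label{lem:base}
Some base $O$ obeys $f(O) \geq mh/2$.
\end{lemma}
\begin{lemma} \label{lem:excess}
For every temperature, every profile has an excess of at most $H$.
\end{lemma}
\begin{lemma} \label{lem:valid}
The function $f$ is non-negative, monotone and $\gamma$-weakly submodular.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
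We simulate the algorithm. Whenever it queries a set, we extend the walk to this set using at most $n$ steps, and answer according to~\eqref{eq:utility}. The answer is determined by the walk so far, so it is correct for every completion of the walk. When the algorithm outputs an independent set $X$, we extend the walk to $X$ and stay there until time $q$. By Lemma~\ref{lem:valid}, the resulting function $f$ is a legal objective, and the algorithm outputs $X$ when given $f$.

Let $\sigma_i$ be the first time at which $X_i^{\sigma_i} = X \cap P_i$. Then $X^\sigma = X$ and $\col(X^\sigma) = 0$. For every temperature, Lemma~\ref{lem:excess} gives $\sum_i (v_i^{\sigma_i} - v_i^0) \leq h/2 + H + m\Delta \leq h/2 + h/L$. Hence, $f(X) \leq h/2 + h/L + \kappa n/2$, and by Lemma~\ref{lem:base},
\[
	\frac{f(X)}{\OPT} \leq \frac{1}{m} + \frac{2}{mL} + \kappa(m-1) \leq \frac{1}{m} + \kappa m \leq \frac{7}{\sqrt{(1 - \gamma)L}} \enspace.
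\]
The theorem follows since $L \geq \ln n_0/(36\ln\ln Q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $a = m\sqrt{h\ln(q+1)}$, and let $W$ be any of the sets $P_{ij}$ and $U_i(\sigma)$. This set has at most $mh$ elements, which belong to distinct parts. By Hoeffding's inequality, a uniformly random base contains fewer than $|W|/2 - a$ of them with probability at most $(q+1)^{-2m}$. There are fewer than $(q+1)^{2m}$ such sets $W$, so some base $O$ obeys $|O \cap W| \geq |W|/2 - a$ for all of them.

Fix a temperature. Since $v_j^s \leq |X_j^s \cap P_{ji}|$ for $j \neq i$, we have $\sum_{j \neq i} v_j^{\sigma_j} \leq |U_i(\sigma)|$. Thus, $c_{i,\sigma}(O \cap P_i) \geq h/2 - 2a$ for every $\sigma$, and by Observation~\ref{obs:soft}, $\phi_i(O \cap P_i) \geq h/2 - 2a - 2\Delta$. The inequality $h \geq B$ gives $a \leq h/(13L)$, and we also have $\Delta \leq K\tau/176 \leq h/(176L)$. Therefore, $f(O) \geq m(h/2 - h/L) + \kappa n/2 \geq mh/2$.
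\end{proof}

Each exemption lets a player exceed a cap by $O(\Delta)$. The next proof shows that these gains cannot accumulate along the walk.

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
Let $\alpha$ be a profile of maximum excess, and assume towards a contradiction that $\ex(\alpha) > H$. Let $\rho \triangleq 21m\Delta/(1 - \gamma)$ and $R \triangleq m\rho/(1 - \gamma)$, so that $H = mR$. Define
\[
	A_j \triangleq X_j^{\alpha_j}, \qquad g_j(s) \triangleq v_j^{\alpha_j} - v_j^s + 2|X_j^s \setminus A_j|, \qquad w_j(\sigma) \triangleq |(A_j \setminus X_j^{\sigma_j}) \cap U_j(\sigma)| \enspace.
\]
For every profile $\sigma$, we have $\col(X^\alpha) - \col(X^\sigma) \geq \sum_j (w_j(\sigma) - |X_j^{\sigma_j} \setminus A_j|)$. To see this, consider each part separately. A part that is disjoint from $X^\sigma$ contributes nothing to the right hand side. For any other part, the contribution to the left hand side is at least the number of its elements in $X^\alpha$ minus the number of its elements in $X^\sigma$, and this difference is the contribution to the right hand side. It follows that
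\begin{equation} \label{eq:exchange}
	\ex(\alpha) - \ex(\sigma) \leq \sum_{j=1}^m \big(g_j(\sigma_j) - 2w_j(\sigma)\big) \enspace.
\end{equation}

Let $t$ be the first time such that $\min_{s \leq t} g_j(s) \leq \rho$ for every $j$. Such a time exists since $g_j(\alpha_j) = 0$. If $t = 0$, then applying~\eqref{eq:exchange} to the all-zero profile gives $\ex(\alpha) \leq m\rho \leq H$. Thus $t \geq 1$, and some player $j^*$ has $g_{j^*}(s) > \rho$ for all $s < t$. By Observation~\ref{obs:stable}, $g_{j^*}(t) \geq g_{j^*}(t-1) - 5$. Since $\rho \geq 10$,
\begin{equation} \label{eq:progress}
	g_{j^*}(s) \geq \rho/2 \qquad \forall\; s \leq t \enspace.
\end{equation}

For every player $i$, there is a time $p_i \leq t$ such that every $t$-profile $\sigma$ obeys
\begin{equation} \label{eq:parent}
	v_i^{\alpha_i} \leq 2\Delta + \max\{c_{i,\sigma}(A_i), d_{i,\sigma,p_i}(A_i)\} \enspace.
\end{equation}
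If $\alpha_i \leq t$, we can take $p_i = \alpha_i$. Otherwise, this follows from Observation~\ref{obs:soft} because $v_i^{\alpha_i} \leq E_i^t(A_i)$.

We claim that if a $t$-profile $\sigma$ has $\sigma_i = p_i$, and $g_j(\sigma_j) \leq R$ for all $j \neq i$, then
\begin{equation} \label{eq:term}
	g_i(p_i) - 2w_i(\sigma) \leq 10\Delta - (1 - \gamma)\max\{0, g_i(p_i)\} \enspace.
\end{equation}
Indeed,~\eqref{eq:exchange} gives $\ex(\sigma[i \gets \alpha_i]) \geq \ex(\alpha) - (m-1)R > 2\Delta$. By~\eqref{eq:cap}, the maximum in~\eqref{eq:parent} must then be attained by its second argument, which means that $g_i(p_i) \leq 5\Delta + 2\gamma w_i(\sigma)$. Hence, $g_i(p_i) - 2w_i(\sigma) \leq 5\Delta - (1 - \gamma) \cdot 2w_i(\sigma)$ and $2w_i(\sigma) \geq \max\{0, g_i(p_i) - 5\Delta\}$. Together, these imply~\eqref{eq:term}. We now consider two cases.

\paragraph{Case 1: \boldmath$g_i(p_i) > R$ for some $i$.}
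Let $\sigma_i = p_i$, and for $j \neq i$ pick $\sigma_j \leq t$ with $g_j(\sigma_j) \leq \rho$. By~\eqref{eq:exchange} and~\eqref{eq:term},
\[
	\ex(\alpha) - \ex(\sigma) \leq (m-1)\rho + 10\Delta - (1 - \gamma)R = 10\Delta - \rho < 0 \enspace.
\]

\paragraph{Case 2: \boldmath$g_i(p_i) \leq R$ for every $i$.}
Let $\sigma = (p_1, \dotsc, p_m)$. Now~\eqref{eq:term} applies to all the players, and so, by~\eqref{eq:exchange} and~\eqref{eq:progress},
\[
	\ex(\alpha) - \ex(\sigma) \leq 10m\Delta - (1 - \gamma)\rho/2 < 0 \enspace.
\]
Both cases contradict the choice of $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
It suffices to prove the three properties for each $f_i$. We have $f_i(\varnothing) = 0$, and by Observation~\ref{obs:stable}, adding an element increases $f_i$ by at least $\kappa - 1/n > 0$. It remains to verify~\eqref{eq:ws} for sets $S \subsetneq T \subseteq P_i$. Let $r \triangleq |T \setminus S|$.

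Fix a temperature, and let $\partial_u$ denote the partial derivative at the indicator vector of $S$. We first show that
\begin{equation} \label{eq:concave}
	\phi_i(T \mid S) \leq \frac{1}{\gamma} \sum_{u \in T \setminus S} \partial_u\phi_i + K\tau \enspace.
\end{equation}
By Lemma~\ref{lem:excess} and~\eqref{eq:cap}, $v_i^s \leq c_{i,\sigma}(X_i^s) + H$ for every $s$ and $\sigma$. Hence, $d_{i,\sigma,s}(T) \leq c_{i,\sigma}(T) + H + 3\Delta$. Since $\phi_i \leq E_i^q$, we get $\phi_i(T) \leq c_{i,\sigma}(T) + H + 5\Delta$ for every profile $\sigma$. Consider now a function $\nu = \smax\{c_{i,\sigma}, d_{i,\sigma,s}\}$. It obeys $\nu(S) \geq c_{i,\sigma}(S)$ and $\partial_u\nu \geq \gamma \cdot \partial_u c_{i,\sigma}$ for every $u$, and therefore
\begin{equation} \label{eq:leaf}
	\phi_i(T) \leq \nu(S) + \frac{1}{\gamma} \sum_{u \in T \setminus S} \partial_u\nu + H + 5\Delta \enspace.
\end{equation}
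This inequality holds also when $\nu$ is one of the functions $|\cdot \cap P_{ij}|$, which are upper bounds on $\phi_i$.

Let us descend at random in the formula defining $\phi_i$, choosing an argument of each soft operation according to its weights at $S$, until we reach a function $\nu$ of one of these two kinds. By Observation~\ref{obs:soft}, $\bE[\partial_u\nu] = \partial_u\phi_i$ and $\bE[\nu(S)] \leq \phi_i(S) + 2\Delta$. Taking the expectation of~\eqref{eq:leaf} now proves~\eqref{eq:concave}, since $H + 7\Delta \leq K\tau$.

By Observation~\ref{obs:stable} and Taylor's theorem, we also have
\begin{equation} \label{eq:taylor}
	\phi_i(T \mid S) \leq \sum_{u \in T \setminus S} \partial_u\phi_i + \frac{2r^2}{\tau} \qquad \text{and} \qquad \phi_i(u \mid S) \geq \partial_u\phi_i - \frac{2}{\tau} \quad \forall\; u \in T \setminus S \enspace.
\end{equation}
We use these inequalities to bound the violation $V_\ell \triangleq \gamma \cdot \phi_{i,\ell}(T \mid S) - \sum_{u \in T \setminus S} \phi_{i,\ell}(u \mid S)$.

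\paragraph{Case 1: \boldmath$r \leq B^{\ell-1}$.}
By~\eqref{eq:taylor}, $V_\ell \leq 4r^2/\tau_\ell \leq 2r/L$.

\paragraph{Case 2: \boldmath$r \geq B^\ell$.}
By~\eqref{eq:concave} and~\eqref{eq:taylor}, $V_\ell \leq K\tau_\ell + 2r/\tau_\ell \leq 2r/L$.

\paragraph{Case 3: \boldmath$B^{\ell-1} < r < B^\ell$.}
The first derivatives are in $[0,2]$, and so $V_\ell \leq 2r$.

\medskip
The third case applies to at most one value of $\ell$. Thus, the average violation is at most $4r/L$. Replacing $\phi_{i,\ell}$ with $\psi_{i,\ell}$ adds at most $(r+1)/n \leq r/L$ to it. Altogether,
\[
	\gamma \cdot f_i(T \mid S) - \sum_{u \in T \setminus S} f_i(u \mid S) \leq \frac{5r}{L} - (1 - \gamma)\kappa r = 0 \enspace. \qedhere
\]
\end{proof}

\end{document}
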